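# The computational limits of active photostimulation design

Claude

*Autonomous unpublished manuscript*

## Abstract

Active methods for estimating low-rank neural connectivity choose photostimulation patterns by solving an A-optimal design problem aimed at an $r$-dimensional subspace. The feasible patterns are the vectors $u\in[0,1]^d$ with $\|u\|_1\le\gamma$. We determine how well this problem can be solved in polynomial time, in the worst case over subspaces and with $r$ part of the input. Without a budget ($\gamma=d$), semidefinite rounding approaches the ratio $\pi/2$, and we prove that every smaller ratio is NP-hard. With a budget, we attain the ratio $4\sqrt\gamma$ and show that the exponent is optimal under the planted clique hypothesis. For square connectivity matrices and $\gamma\le d/2$, random stimulation is within a factor of two of the best Cramér–Rao bound, and under the same hypothesis no polynomial-time algorithm guarantees a smaller constant. We also show that approximating the best Cramér–Rao bound is equivalent to approximately attaining it, locally, with a polynomial-time adaptive learner. The NP-hardness proof uses a zero-knowledge property of probabilistically checkable proofs.

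## 1 Introduction

Holographic optogenetics allows an experimenter to excite a chosen group of neurons while recording the surrounding population. Recording time is scarce, so the choice of groups matters. Wagenmaker et al. [1] model the response as a low-rank linear function of the stimulus. They derive a design objective from the Cramér–Rao bound and propose to concentrate stimulation on the estimated row space of the connectivity matrix. Their experiments show savings in data of up to a factor of two.

The central step of that method is a convex optimization over distributions of stimuli, which [1] treats as tractable by the Frank–Wolfe algorithm. This is justified when the candidate stimuli are listed explicitly. The set used in their simulations, however, is a polytope with at least $\binom d\gamma$ vertices. It is therefore unclear how much of the gain promised by the objective an efficient method can collect.

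Here we answer this question with three pairs of matching bounds.

- With no budget on the number of stimulated neurons, the best approximation ratio for the design step is $\pi/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- With a budget $\gamma$, the best ratio is $\gamma^{1/2+o(1)}$, under the planted clique hypothesis.
- For the full objective of [1], with a square matrix and $\gamma\le d/2$, the best ratio is $2$ under the same hypothesis. Random stimulation already attains it.

These are worst-case statements in which the rank grows. They hold even if the row space is supplied to the algorithm. They also constrain the local risk of every polynomial-time learner, however it adapts its inputs and whichever estimator it uses. For the first two thresholds, this extension allows polynomially more recorded outputs than stimulated neurons.

The main obstacle is that a good design must excite every direction of a subspace. Hiding a single good stimulus, as reductions for quadratic maximization do, is not enough. We hide a distribution of good stimuli whose second moments can be computed without knowing any of them.

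## 2 Related Work

**Complexity of Experiment Design.** Optimizing a distribution over a listed set of experiments is a tractable convex problem [2]. Hardness of approximation is known for selecting a small subset of the list, under a cardinality constraint [3] or partition constraints [4]. There the difficulty lies in rounding, whereas our lower bounds concern the convex problem itself. Pillai et al. [5] study D-optimal design over implicitly described candidates. Manchester [6] applies Nesterov's rounding [7] to amplitude-constrained input design, and our $\pi/2$ upper bound is that argument. We are not aware of an earlier matching lower bound.

**Quadratic Maximization.** A Frank–Wolfe step maximizes a positive semidefinite quadratic form over the stimuli. On the cube, Briët, Regev and Saket [8] proved that Nesterov's ratio is optimal for this step, building on [9] and on Khot's smooth label cover [10]. Their result is the closest to ours, and Lemma A.2 follows their soundness analysis. The budgeted step resembles sparse PCA, and our two families of candidate stimuli adapt those of Chan, Papailiopoulos and Rubinstein [11]. Planted clique reductions for sparse PCA go back to Berthet and Rigollet [12], and Tang, Han and Zhang [13] give conditional lower bounds for approximating sparse matrix norms. Hardness of one step of Frank–Wolfe does not by itself exclude other algorithms for the design problem.

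**Zero Knowledge.** Proofs whose small pieces can be simulated without a witness appear in Dwork et al. [14], who use Kilian's randomized tableaux [15]. Lemma A.1 is a small construction of this kind. Broadbent and Grilo [16] used local simulation to prove hardness of a consistency problem for quantum marginals. We use the same idea to retain an optimal approximation gap.

## 3 Preliminaries

### 3.1 The Design Problem

On trial $n$ we apply a stimulus $u_n$ and observe $z_n=\Theta_\star u_n+\eta_n$. Here $\Theta_\star\in\mathbb R^{d_1\times d}$ has rank $r$, and the $\eta_n\sim\mathcal N(0,I_{d_1})$ are independent. For an integer budget $1\le\gamma\le d$, the stimuli lie in
$$\mathcal U_\gamma=\{u\in[0,1]^d:\|u\|_1\le\gamma\}.$$

A *design* is a distribution on $\mathcal U_\gamma$, summarized by $\Lambda=\mathbb E[uu^\top]$. Let the columns of $V$ be an orthonormal basis of the row space $\mathcal V$ of $\Theta_\star$, and set
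$$f(\Lambda)=\operatorname{tr}\big((V^\top\Lambda V)^{-1}\big),\qquad F(\Lambda)=(d_1-r)f(\Lambda)+r\operatorname{tr}(\Lambda^{-1}).$$
A singular matrix gives the value $+\infty$. We write $f^\star$ and $F^\star$ for the minima over designs. The targeting step in Algorithm 1 of [1] minimizes $f$, and $F(\Lambda)/N$ is the Cramér–Rao bound for $N$ trials [1, eq. (4.3)].

**Basic Facts.** The vertices of $\mathcal U_\gamma$ are binary. Replacing a stimulus by a random vertex with the same mean can only increase $\Lambda$ in the semidefinite order. If $A$ is an injective linear map with range $\mathcal V$, then
$$f(\Lambda)=\operatorname{tr}\big(A^\top A\,(A^\top\Lambda A)^{-1}\big).\tag{3.1}$$
For $M\succ0$ and symmetric $K$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}K)^2\le\operatorname{tr}(M^{-1})\operatorname{tr}(KMK).\tag{3.2}$$
Taking $K=I$ shows that
$$f^\star\ge r^2\big/\max_{u\in\mathcal U_\gamma}\|V^\top u\|^2\ge r^2/\gamma.\tag{3.3}$$

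### 3.2 Computational Model

An instance consists of a rational basis of $\mathcal V$, the budget $\gamma$, and $d_1$ in unary. An *$\alpha$-approximation algorithm* runs in randomized polynomial time. With probability at least $2/3$, it outputs a weighted list of stimuli whose objective is at most $\alpha$ times the minimum. The objective of a list can be evaluated exactly, so this probability can be amplified.

A sampler is as good as a list when the smallest eigenvalue of $\Lambda$ is at least inverse polynomial. By Hoeffding's inequality, polynomially many draws then have second moment at least $(1-\epsilon)\Lambda$ with high probability. Throughout, $\epsilon\in(0,1/2)$ is an arbitrary constant.

**Planted Clique Hypothesis.** For every $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\delta}\rceil$ random vertices, with both error probabilities at most $1/3$ for all large $n$.

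## 4 Approximability of Low-Rank Stimulation Design

### 4.1 Stimulation without a Budget

We begin with the case in which only the intensity at each neuron is constrained.

**Theorem 1.** *Let $\gamma=d$.*

*(a) Both $f$ and $F$ have $(\pi/2+\epsilon)$-approximation algorithms.*

*(b) Given $\mathcal V$ and a rational $\theta>0$, it is NP-hard to distinguish $f^\star\le\theta$ from $f^\star>(\pi/2-\epsilon)\theta$. This holds even when $r\le d^\epsilon$.*

The known reduction for quadratic maximization [8] encodes a witness as one stimulus, which excites one direction of a large subspace. The objective $f$ is dominated by the poorly excited directions, so it hardly notices this stimulus. Reweighting the objective toward the good direction would seem to require knowing the witness.

We therefore randomize the encoding so that any two of its local pieces reveal nothing about the witness. The second moment of the resulting stimulus depends only on such pairs. The reduction can then compute this moment and weight the objective to match it. The proof is in Appendix A.

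### 4.2 Stimulation under a Sparsity Budget

A budget makes the problem much harder. Algorithm 1 replaces the Frank–Wolfe step by a search over $d+2$ groups of neurons.

> **Algorithm 1: Budgeted Stimulation Design**
>
> 1. Start with a uniformly random single neuron, so that $\Lambda=I/d$. Set $\eta=1/(3d^3)$.
> 2. Let $M=V^\top\Lambda V$ and $c_i=M^{-1}V^\top e_i$ for $i\in[d]$.
> 3. For each $i$, form a candidate group from the at most $\gamma$ indices $j$ with the largest positive values of $\langle c_i,c_j\rangle$.
> 4. Take the $\gamma$ longest vectors $c_i$. Sign them one at a time so that each has nonnegative inner product with the preceding signed sum. The two sign classes are also candidates.
> 5. Let $u$ indicate the candidate maximizing $a=\|\sum_i u_ic_i\|^2$.
> 6. If $a\le2f(\Lambda)$, return the design. Otherwise set $\Lambda\leftarrow(\Lambda+\eta uu^\top)/(1+\eta)$ and go to step 2.

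**Theorem 2.** *(a) Algorithm 1 is a deterministic $4\sqrt\gamma$-approximation algorithm for $f$.*

*(b) Under the planted clique hypothesis, $f$ has no $O(\gamma^{1/2-\epsilon})$-approximation algorithm.*

### 4.3 Square Connectivity Matrices

When the stimulated and recorded populations coincide, the second term of $F$ limits the gain from targeting. Let $\Lambda_0$ be the second moment of *random stimulation*, which excites a uniformly random group of exactly $\gamma$ neurons. This is one of the baselines in [1].

**Theorem 3.** *Consider instances with $d_1=d$ and $\gamma\le d/2$.*

*(a) For every subspace, $F(\Lambda_0)\le2F^\star$.*

*(b) Under the planted clique hypothesis, $F$ has no $(2-\epsilon)$-approximation algorithm on these instances.*

On the instances constructed for (b), an optimal design improves on random stimulation by a factor of $2-o(1)$. Yet reliably finding a design that improves on it by any fixed factor greater than one would detect a planted clique. Theorems 2 and 3 are proved in Appendix B.

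## 5 Consequences for Active Learning

One might hope to avoid these barriers with a learner that never solves a design problem. We show that this does not help, even when the learner starts with an accurate estimate.

Given an instance, obtain $V$ by Gram–Schmidt. Let $U$ consist of the first $r$ coordinate vectors of $\mathbb R^{d_1}$, and put $\Theta_0=UV^\top$. A *learner* receives the instance and $N$, chooses $N$ stimuli adaptively, and outputs $\widehat\Theta$. It runs in randomized time polynomial in $N$ and the instance size.

We call the learner *$\alpha$-efficient* if, for all $N$ above some polynomial in the instance size,
$$\mathbb E_\Theta\|\widehat\Theta-\Theta\|_{\mathrm F}^2\le\frac{\alpha F^\star}{N}\qquad\text{for every rank-$r$ matrix $\Theta$ with }\|\Theta-\Theta_0\|_{\mathrm F}\le N^{-1/3}.$$

**Theorem 4.** *Let $\alpha$ be polynomially bounded. On any class of instances, an $\alpha$-efficient learner yields a $(1+\epsilon)\alpha$-approximation algorithm for $F$. Conversely, an $\alpha$-approximation algorithm for $F$ yields a $(1+\epsilon)\alpha$-efficient learner. Learners therefore obey the following thresholds.*

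| Instances | Attainable $\alpha$ | Unattainable $\alpha$ | Assumption for the lower bound |
|---|---|---|---|
| $\gamma=d$, arbitrary $d_1$ | $\pi/2+\epsilon$ | $\pi/2-\epsilon$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| arbitrary $\gamma$ and $d_1$ | $9\sqrt\gamma$ | $O(\gamma^{1/2-\epsilon})$ | planted clique |
| $d_1=d$, $\gamma\le d/2$ | $2+\epsilon$ | $2-\epsilon$ | planted clique |

The estimator need not be unbiased. The proof is in Appendix C.

## 6 Discussion

We have determined how closely polynomial-time methods can approach the design objective of [1]. Three limitations remain.

First, the hard subspaces are constructed, and their dimension grows with $d$. Our results leave room for good performance at small rank or on subspaces measured in cortex.

Second, the factor two in Theorem 3 concerns the Cramér–Rao bound in the exactly low-rank model. The savings reported in [1] are of the same size, but they are measured at finite sample sizes and with different error criteria.

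Third, the exponent in Theorem 2 is sharp in terms of $\gamma$ and rests on an average-case hypothesis. The best ratio in terms of $d$, and NP-hardness at the same exponent, are left open.

## A Proof of Theorem 1

### A.1 The Upper Bound

Let $T=\frac12[\mathbf 1\;\;I_d]$. Binary stimuli are exactly the vectors $u=x_0Tx$ with $x=(x_0,\dots,x_d)\in\{\pm1\}^{d+1}$, and $uu^\top=Txx^\top T^\top$. Minimizing either objective at $TXT^\top$ over correlation matrices $X$ is therefore a convex relaxation.

For a small constant $\delta$, requiring $X\succeq\delta I$ costs a factor of at most $1/(1-\delta)$. It also gives $TXT^\top\succeq\delta I/4$, so the relaxation can be solved to relative accuracy $\delta$ in polynomial time.

Draw $g\sim\mathcal N(0,X)$ and set $x=\operatorname{sign}(g)$. With $\arcsin$ applied entrywise,
$$\mathbb E[xx^\top]=\tfrac2\pi\arcsin[X]\succeq\tfrac2\pi X.$$
The inequality follows from the Schur product theorem, because $\arcsin t-t$ has nonnegative Taylor coefficients. Rounding thus loses a factor of at most $\pi/2$. Sampling a list as in Section 3.2 proves (a).

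### A.2 Constraints with Computable Pairwise Marginals

For some $c_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $c_0$ fraction of the edges monochromatic [17]. Call these *yes* graphs and *no* graphs.

We build a constraint system over $\mathbb F_3$. Each vertex $v$ has variables $x_{v,1},x_{v,2},x_{v,3}$, whose sum is its color $c_v$. Each edge $e=(v,w)$ has auxiliary variables $y,s,z$ and the following 16 constraints, indexed by *columns* $j\in[3]$ and *levels* $l\in[3]$:
$$\begin{aligned}
&\text{(i)}\quad y_{e,0,j}=x_{v,j}-x_{w,j},&&\text{(ii)}\quad y_{e,l,j}=s_{e,l}\,y_{e,l-1,j}+z_{e,l,j},\\
&\text{(iii)}\quad \textstyle\sum_j z_{e,l,j}=0,&&\text{(iv)}\quad \textstyle\sum_j y_{e,3,j}=1.
\end{aligned}$$
Together they imply
$$s_{e,1}s_{e,2}s_{e,3}(c_v-c_w)=1.\tag{A.1}$$
For a no graph, every assignment therefore violates at least a $c_0/16$ fraction of the constraints.

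Given a proper coloring, an *honest assignment* is a uniformly random satisfying assignment with those colors. Equivalently, choose the triples $x_v$, $s_e$ and $z_{e,l}$ independently and uniformly, subject respectively to the color, (A.1) and (iii). Then compute $y$ from (i) and (ii).

**Lemma A.1.** *For any graph and any two constraints $C,C'$, one can compute in polynomial time a rational distribution $p_{C,C'}$ with the following property. For every proper coloring, $p_{C,C'}$ is the joint law of the variables of $C$ and $C'$ in an honest assignment.*

*Proof.* Each constraint is indexed by at most one column and at most one level. Choose a column $j_0$ and a level $l_0$ that index neither $C$ nor $C'$. Call the following variables *hidden*: all $x_{v,j_0}$, all $y_{e,l,j_0}$ with $l<l_0$, all $s_{e,l_0}$, and all $z_{e,l_0,j}$. None of them occurs in $C$ or $C'$.

Fix the non-hidden part of any satisfying assignment, and let $c$ be any proper coloring. We claim that this part has exactly one satisfying completion with colors $c$. The colors force $x_{v,j_0}$. Constraints (i) and (ii) then force the hidden $y$ variables, (A.1) forces $s_{e,l_0}$, and (ii) forces $z_{e,l_0,j}$. Only (iii) at level $l_0$ remains to be checked. All the $s_{e,l}$ are $\pm1$, so the other constraints and (A.1) give
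$$\sum_jz_{e,l_0,j}=\prod_{l>l_0}s_{e,l}-(c_v-c_w)\prod_{l\le l_0}s_{e,l}=0.$$
This proves the claim. Hence the non-hidden part of an honest assignment is uniform on a set that does not depend on the coloring.

Apply this to the subgraph formed by the one or two edges to which $C$ and $C'$ belong. An honest assignment restricts to an honest assignment of this subgraph. The subgraph always has a proper coloring, so we may choose one and compute $p_{C,C'}$ by enumeration. ∎

### A.3 A Subspace from Smooth Repetition

Give every constraint four positions, repeating a variable if necessary. A *label* for it is an element of $\mathbb F_3^4$. The label is *valid* if it describes a satisfying assignment to the constraint's variables.

In the basic game, one player receives a random constraint and must return a valid label. The other receives the variable in a random position and returns a value. They win if their answers agree. For a no graph, they win with probability at most $1-c_0/64$. By Raz's theorem [18], the $t$-fold parallel repetition has value at most $e^{-c_1t}$ for an absolute constant $c_1>0$.

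Fix a small rational $\delta>0$. Choose $t$ with $e^{-c_1t}<\delta^6/32$, and put
$$D=81^t,\qquad m=\lceil t(16D^2/\delta^4)^2\rceil,\qquad L=81^m.$$
These are constants.

In the *smooth game*, the first player receives $m$ independent constraints $\mathbf C=(C_1,\dots,C_m)$. There are $L$ labels for this question, and a label is valid if all its components are. Choose a random $t$-subset of the coordinates, and in each of them replace the constraint by the variable in a random position. The resulting tuple $w$ is the second player's question. These choices define a restriction map $\pi$ from labels of $\mathbf C$ to labels of $w$. The players win if the first answer is valid and restricts to the second.

The game has three properties.

- Each fiber of $\pi$ has at most $D$ elements.
- Given $\mathbf C$, two distinct labels have the same image with probability at most $t/m$, since a coordinate in which they differ must be selected.
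- For a no graph, the value is less than $\delta^6/32$. Indeed, fixing the subset and the unselected coordinates leaves the $t$-fold repeated game.

Let $n$ be the number of questions $\mathbf C$, and write $b\in\mathbb R^{nL}$ in blocks $b_{\mathbf C}\in\mathbb R^L$. Define $\mathcal H$ to be the subspace of vectors that vanish on invalid labels and for which
$$b_w(\beta):=\sum_{\alpha:\,\pi(\alpha)=\beta}b_{\mathbf C}(\alpha)$$
is the same for all choices of $(\mathbf C,\pi)$ leading to $w$.

**Lemma A.2.** *For a no graph, every $b\in\mathcal H$ satisfies*
$$\sum_{\mathbf C}\mathbb E_\xi|\langle b_{\mathbf C},\xi\rangle|\le\big(\sqrt{2/\pi}+3\delta\big)\sqrt n\,\|b\|,$$
*where $\xi$ is uniform on $\{\pm1\}^L$.*

*Proof.* Normalize so that $\mathbb E_{\mathbf C}\|b_{\mathbf C}\|^2=1$. A sum of independent centered variables with total variance one is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3$ of $\mathcal N(0,1)$ [19]. Consequently
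$$\mathbb E|\langle a,\xi\rangle|\le\sqrt{2/\pi}\,\|a\|+\|a\|_\infty,$$
and it suffices to prove $\mathbb E_{\mathbf C}\|b_{\mathbf C}\|_\infty\le3\delta$.

Let $\mathcal B$ be the set of questions with $\|b_{\mathbf C}\|_\infty\ge\delta$ and $\|b_{\mathbf C}\|\le1/\delta$. Questions failing the first condition contribute at most $\delta$ to the expectation, and so do those failing the second. Questions in $\mathcal B$ contribute at most $\sqrt{\mathbb P(\mathcal B)}$. We therefore suppose that $\mathbb P(\mathcal B)>\delta^2$ and derive a contradiction.

For $\mathbf C\in\mathcal B$, at most $16D^2/\delta^4$ labels satisfy $|b_{\mathbf C}(\alpha)|\ge\delta/(4D)$. By the choice of $m$, the map $\pi$ is injective on them with probability at least $1/2$. The remaining labels contribute at most $\delta/4$ in absolute value to any fiber sum.

On this event, the list $\mathcal L_w=\{\beta:|b_w(\beta)|\ge\delta/2\}$ contains the image of a label maximizing $|b_{\mathbf C}|$. Moreover, each element of the list has a preimage with $|b_{\mathbf C}(\alpha)|\ge\delta/4$, so $|\mathcal L_w|\le16/\delta^4$.

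Let the first player answer with a maximizing label, which is valid when $\mathbf C\in\mathcal B$. Let the second answer with a random element of $\mathcal L_w$ whenever the list is nonempty. They win with probability at least $\delta^2\cdot\frac12\cdot\delta^4/16=\delta^6/32$, a contradiction. ∎

### A.4 The Design Instance

**The target second moment.** Using Lemma A.1, compute the matrix
$$Q_{(\mathbf C,\alpha),(\mathbf C',\alpha')}=\prod_{i=1}^m p_{C_i,C_i'}(\alpha_i,\alpha_i').$$
Its trace is $n$.

For a yes graph, draw $m$ independent honest assignments and use the $i$th to label coordinate $i$ of every question. The indicator vector $b$ of this labeling lies in $\mathcal H$, and $\mathbb E[bb^\top]=Q$. Thus $Q$ is positive semidefinite with range in $\mathcal H$. The reduction checks these two properties. If either fails, it outputs the fixed negative instance $d=r=1$, $\theta=1/2$.

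Otherwise, let $P$ be the orthogonal projection onto $\mathcal H$, and define an operator on $\mathcal H$ by
$$K=(1-\delta)Q+(\delta/L)P.$$
Then $(1-\delta)n\le\operatorname{tr}K\le n$ and $\|K^{-1}\|_{\mathrm{op}}\le L/\delta$.

**The subspace.** Let $\Omega$ be the set of pairs $(\mathbf C,\xi)$ with $\xi\in\{\pm1\}^L$. Define $(\Xi b)(\mathbf C,\xi)=\langle b_{\mathbf C},\xi\rangle$, so that $\Xi^\top\Xi=2^LI$ and $\Xi^\top\mathbf 1=0$. For $u\in[0,1]^\Omega$, put
$$\phi(u)=2^{1-L}\Xi^\top u=2^{-L}\Xi^\top(2u-\mathbf 1).$$
The map $A_0=2^{1-L}\Xi K^{-1}$ on $\mathcal H$ satisfies $A_0^\top u=K^{-1}P\phi(u)$ and $\|A_0\|_{\mathrm{op}}\le2^{1-L/2}L/\delta\le1/\delta$.

Orthonormalizing $A_0$ would erase the weighting by $K$. To preserve it, we add neurons that dominate the Gram matrix but contribute little to any response. Set $\eta=\delta/(nL)$ and $R=\lceil\delta^{-3}\eta^{-2}\rceil$, and define
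$$Ah=\big(\underbrace{A_0h/R,\dots,A_0h/R}_{R\text{ copies}},\ \eta h\big),\qquad h\in\mathcal H.$$
Let $\mathcal V$ be the range of $A$. A rational basis for it is computable in polynomial time. Since $A^\top A=A_0^\top A_0/R+\eta^2I$, equation (3.1) gives
$$\eta^2\operatorname{tr}(M^{-1})\le f(\Lambda)\le(1+\delta)\eta^2\operatorname{tr}(M^{-1}),\qquad M=A^\top\Lambda A.\tag{A.2}$$

**Yes graphs.** With probability $1-\delta$, let $b$ be the random indicator vector above. With probability $\delta$, let each block of $b$ be an independent uniformly random signed coordinate vector, which gives second moment $I/L$. Overall, $P\,\mathbb E[bb^\top]P=K$.

In both cases $u=(\mathbf 1+\Xi b)/2$ is binary and $\phi(u)=b$. Apply $u$ to all $R$ copies and zero to the last block. Then $M=K^{-1}$, so
$$f^\star\le\theta:=(1+\delta)\eta^2n.$$

**No graphs.** For an arbitrary stimulus, let $\bar u$ be the average of its first $R$ blocks and let $u'$ be its last block. For $b\in\mathcal H$ we have $\langle b,\phi(\bar u)\rangle\le\sum_{\mathbf C}\mathbb E_\xi|\langle b_{\mathbf C},\xi\rangle|$. Lemma A.2 therefore bounds $\|P\phi(\bar u)\|$ by $(\sqrt{2/\pi}+3\delta)\sqrt n$. Also $\|\eta KPu'\|\le\eta n\sqrt{nL}\le\delta\sqrt n$. Hence
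$$\|KA^\top u\|=\|P\phi(\bar u)+\eta KPu'\|\le\big(\sqrt{2/\pi}+4\delta\big)\sqrt n.$$
Every design thus has $\operatorname{tr}(KMK)\le(\sqrt{2/\pi}+4\delta)^2n$. By (3.2) and (A.2),
$$\frac{f^\star}{\theta}\ge\frac{(1-\delta)^2}{(1+\delta)(\sqrt{2/\pi}+4\delta)^2}.$$
The right side tends to $\pi/2$ as $\delta\to0$. Finally, appending polynomially many zero coordinates ensures $r\le d^\epsilon$ without changing $f^\star$. This proves (b). ∎

## B Proofs of Theorems 2 and 3

### B.1 The Upper Bounds

*Proof of Theorem 2(a).* The signed sum in step 4 has squared norm at least the sum of the $\gamma$ largest values $\|c_i\|^2$. One of its two classes has a sum with at least a quarter of that squared norm. Thus every group $S$ of size at most $\gamma$ satisfies $\sum_{i\in S}\|c_i\|^2\le4a$.

Step 3 ensures that $\langle c_i,\sum_{j\in S}c_j\rangle\le\|c_i\|\sqrt a$. Summing over $i\in S$ gives
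$$\Big\|\sum_{i\in S}c_i\Big\|^2\le\sqrt a\sum_{i\in S}\|c_i\|\le2\sqrt\gamma\,a.$$
By convexity, the same bound holds for $\|M^{-1}V^\top u\|^2$ on all of $\mathcal U_\gamma$.

Let $M_\star=V^\top\Lambda_\star V$ for an optimal design. At termination, $\operatorname{tr}(M^{-1}M_\star M^{-1})\le4\sqrt\gamma f(\Lambda)$. Applying (3.2) to $M_\star$ with $K=M^{-1}$ gives $f(\Lambda)\le4\sqrt\gamma f^\star$.

Initially $f=rd$. As long as $f\le rd$, the vector $y=V^\top u$ satisfies $y^\top M^{-1}y\le\gamma rd\le d^3$. By the Sherman–Morrison formula, an update changes $f$ to
$$(1+\eta)\Big(f-\frac{\eta a}{1+\eta y^\top M^{-1}y}\Big)\le(1+\eta)(1-\tfrac32\eta)f\le(1-\tfrac12\eta)f.$$
By (3.3), there are $O(d^3\log(2d))$ updates. The algorithm needs only $f$ and the inner products $\langle c_i,c_j\rangle$. These are rational functions of $\Lambda$ and the projection onto $\mathcal V$, and they have polynomial bit length. ∎

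*Proof of Theorem 3(a).* The matrix $\Lambda_0$ has eigenvalue $\gamma^2/d$ on $\mathbf 1$, and on $\mathbf 1^\perp$ it has eigenvalue
$$\lambda_0=\frac{\gamma(d-\gamma)}{d(d-1)}\le\frac{\gamma^2}{d}.$$
Averaging any design over coordinate permutations does not increase $\operatorname{tr}(\Lambda^{-1})$. The averaged matrix has eigenvalues
$$\frac{\mathbb E\|u\|_1^2}{d}\le\frac{\gamma^2}{d}\qquad\text{and}\qquad\frac{\mathbb E[\|u\|^2-\|u\|_1^2/d]}{d-1}\le\lambda_0$$
on these two spaces, because $\|u\|^2\le\|u\|_1\le\gamma\le d/2$. Hence $\Lambda_0$ minimizes $\operatorname{tr}(\Lambda^{-1})$, and $F^\star\ge r\operatorname{tr}(\Lambda_0^{-1})$. On the other hand,
$$(d-r)f(\Lambda_0)\le r(d-1)/\lambda_0\le r\operatorname{tr}(\Lambda_0^{-1}).$$
Adding the two terms of $F(\Lambda_0)$ proves the claim. ∎

### B.2 Products of Random Sign Vectors

Below, $\circ$ denotes the entrywise product, and $C,C'$ denote absolute constants.

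**Lemma B.1.** *Let $X,Y$ be independent uniform $n\times n$ sign matrices, with rows $X_i$ and $Y_j$. With probability $1-o(1)$, every $S\subseteq[n]^2$ with $|S|\le n$ satisfies*
$$\Big\|\sum_{(i,j)\in S}X_i\circ Y_j\Big\|^2\le C|S|\,n\log^3n.$$

*Proof.* A $k\times t$ random sign matrix has operator norm at most $C(\sqrt k+\sqrt t+x)$ with probability at least $1-2e^{-x^2}$ [20, Theorem 4.4.5]. Take $x^2=3(k+t)\log n$ and a union bound over submatrices. With probability $1-o(1)$, all $I,T\subseteq[n]$ then satisfy
$$\sum_{c\in T}\Big(\sum_{i\in I}X_{ic}\Big)^2\le C|I|(|I|+|T|)\log n.\tag{B.1}$$
Condition on such an $X$.

Fix $S$ of size $s\le n$, and let $z$ be the sum in the statement. Fix also a set $T$ of size $t$ and signs $\sigma\in\{\pm1\}^T$. With $S_j=\{i:(i,j)\in S\}$,
$$\sum_{c\in T}\sigma_cz_c=\sum_j\sum_{c\in T}\sigma_cY_{jc}\sum_{i\in S_j}X_{ic}.$$

If $|S_j|>t$, then Cauchy–Schwarz and (B.1) bound the $j$th term by $|S_j|\sqrt{2Ct\log n}$. Since $s\le n$, these terms total at most $\sqrt{2Cstn\log n}$.

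The other terms form a linear combination of the independent signs $Y_{jc}$. By (B.1), its squared coefficients sum to at most $2Cst\log n$. By Hoeffding's inequality, it exceeds $\sqrt{20Cstn}\,\log n$ with probability at most $n^{-5n}$. There are at most $(n^2+1)^n3^n\le n^{4n}$ triples $(S,T,\sigma)$, so with probability $1-o(1)$ all of them satisfy
$$\sum_{c\in T}\sigma_cz_c\le C'\sqrt{stn}\,\log n.$$

Choose $T$ to index the $t$ largest entries of $z$ in absolute value, and $\sigma$ to be their signs. The $t$th largest is then at most $C'\sqrt{sn/t}\,\log n$. Squaring and summing over $t$ proves the lemma. ∎

### B.3 The Lower Bounds

Put $\delta=\epsilon/4$ and take a planted clique instance on $n'$ vertices. Set
$$n=\lfloor n'/3\rfloor,\qquad\kappa=\lfloor (n')^{1/2-\delta}/4\rfloor,\qquad\gamma=\kappa^2\le n.$$
Fix three disjoint sets of $n$ vertices. Let $X$ and $Y$ be the signed adjacency matrices from the first and second sets to the third, with $+1$ for an edge. The assertions below about the null and planted cases hold with probability $1-o(1)$.

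**One hidden group.** Let $q$ be the smallest power of two with $q\ge n+n^2$. For $(i,j)\in[n]^2$, define
$$a_{ij}=\big(X_i\circ Y_j,\ \lceil\sqrt n\log^2n\rceil e_{ij},\ 0\big)\in\mathbb Z^q,$$
where the $e_{ij}$ are the coordinate vectors of $\mathbb R^{n^2}$. All the $a_{ij}$ have the same squared norm $\nu\sim n\log^4n$.

In the null case, Lemma B.1 gives
$$\Big\|\sum_{(i,j)\in S}a_{ij}\Big\|^2\le(1+o(1))|S|\nu\qquad\text{for all }|S|\le\gamma.\tag{B.2}$$

In the planted case, each of the three sets contains at least $\kappa$ clique vertices. Let $S_\star$ be the product of $\kappa$ of them from the first set and $\kappa$ from the second. Then $y_\star=\sum_{S_\star}a_{ij}$ has at least $\kappa$ coordinates equal to $\kappa^2$. Hence
$$\|y_\star\|^2\ge\kappa^5=G\gamma\nu,\qquad G:=\kappa^3/\nu.$$
Since $G=\sqrt\gamma\,n^{-2\delta-o(1)}$, our choice of $\delta$ gives $G/\gamma^{1/2-\epsilon}\to\infty$.

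**Spreading the group over all directions.** Let $O_g$ range over the $q^2$ matrices $\operatorname{diag}(h)\Pi$, where $h$ is a row of a Hadamard matrix of order $q$ and $\Pi$ is a cyclic shift. Averaging over $h$ removes off-diagonal entries, and averaging over $\Pi$ equalizes the diagonal. Thus, for every $y$,
$$\mathbb E_g[O_gyy^\top O_g^\top]=\|y\|^2I/q.$$

For each $g$, form an orthonormal basis $(w_{g,l})_{l\in[q^2]}$ of $\mathbb R^{q^2}$ by applying independent random coordinate signs to a normalized Hadamard basis. An inner product between vectors from different bases is an average of $q^2\ge n^4$ independent signs. By Hoeffding's inequality, with probability $1-o(1)$ all these inner products have absolute value at most $n^{-3/2}$. With $r=q^3$, every $y$ satisfies
$$\mathbb E_{g,l}\big[(O_gy\otimes w_{g,l})(O_gy\otimes w_{g,l})^\top\big]=\|y\|^2I_r/r.\tag{B.3}$$

Let $A$ have one row $O_ga_{ij}\otimes w_{g,l}$ for each $(i,j,g,l)$. It is rational and has $d=n^2q^4$ rows, so $r=o(d)$ and $\gamma=o(d)$. By (B.3), the matrix $V=\sqrt{r/(d\nu)}\,A$ has orthonormal columns. We output its range and the budget $\gamma$.

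**The null case.** Split any group of at most $\gamma$ rows according to $(g,l)$. Apply (B.2) within each part, and the bound on inner products between parts. The indicator $u$ of the group satisfies
$$\|A^\top u\|^2\le(1+o(1))\gamma\nu+\gamma^2\nu n^{-3/2}=(1+o(1))\gamma\nu.$$
This extends to $\mathcal U_\gamma$ by convexity. Every design also has $\operatorname{tr}(\Lambda^{-1})\ge d^2/\gamma$. With $d_1=d$, equation (3.3) therefore gives
$$f^\star\ge(1-o(1))\frac{rd}{\gamma},\qquad F^\star\ge(2-o(1))\frac{rd^2}{\gamma}.\tag{B.4}$$

**The planted case.** Choose $(g,l)$ uniformly and stimulate the $\gamma$ neurons in $S_\star\times\{(g,l)\}$. By (B.3), this design has $V^\top\Lambda V=\|y_\star\|^2I/(d\nu)\succeq(G\gamma/d)I$.

For $F$, give this design weight $G^{-1/2}$ and give the remaining weight to random stimulation, for which $\lambda_0\sim\gamma/d$. We obtain
$$f^\star\le\frac{rd}{G\gamma},\qquad F^\star\le(1+o(1))\frac{rd^2}{\gamma}.\tag{B.5}$$

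Suppose we had an $O(\gamma^{1/2-\epsilon})$-approximation for $f$, or a $(2-\epsilon)$-approximation for $F$. In the planted case, (B.5) shows that it would return a design with $f\le rd/(2\gamma)$, or with $F\le(2-\epsilon/2)rd^2/\gamma$. By (B.4), no such design exists in the null case. Evaluating its output would therefore detect the clique. This proves Theorems 2(b) and 3(b). ∎

## C Proof of Theorem 4

Let $\mathcal T$ be the tangent space at $\Theta_0$. Its elements have $r$ arbitrary rows followed by $d_1-r$ rows in $\mathcal V$. On $\mathcal T$, the quadratic form $\Delta\mapsto\operatorname{tr}(\Delta\Sigma\Delta^\top)$ is block diagonal, with $r$ blocks $\Sigma$ and $d_1-r$ blocks $V^\top\Sigma V$. The trace of its inverse is therefore $F(\Sigma)$.

**From learners to designs.** Complete $V$ to an orthogonal matrix $[V\;V_\perp]$, and write
$$\Theta(\vartheta)=(U+H)(V+V_\perp B)^\top,\qquad\vartheta=(H,B)\in\mathbb R^p,\quad p=r(d_1+d-r).$$
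The Jacobian is $J_0+J_1(\vartheta)$. Here $J_0$ is an isometry onto $\mathcal T$, while $J_1$ is linear in $\vartheta$ and $\|J_1(\vartheta)\|_{\mathrm{op}}\le\|\vartheta\|$.

Give the coordinates of $\vartheta$ independent priors with density $w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$, where $w=N^{-1/3}/(2\sqrt p)$. All the resulting matrices have rank $r$ and lie within $N^{-1/3}$ of $\Theta_0$. The prior has Fisher information $4\pi^2pN^{2/3}I$, and the mean Jacobian is $J_0$.

Let $\mathcal I$ be the sum of the prior information and the prior average of the experiment's Fisher information. The multivariate van Trees inequality [21] states that the Bayes risk is at least $\operatorname{tr}(J_0\mathcal I^{-1}J_0^\top)=\operatorname{tr}(\mathcal I^{-1})$.

For an adaptive learner, the information at $\vartheta$ in a matrix direction $\Delta$ is $\mathbb E_\vartheta\sum_n\|\Delta u_n\|^2$. Let $\bar\Lambda=N^{-1}\mathbb E\sum_nu_nu_n^\top$, averaged over the prior as well. Since $\|u_n\|^2\le\gamma$, replacing the Jacobian by $J_0$ changes the information by at most $3\|\vartheta\|N\gamma$ in operator norm. Thus $\mathcal I$ is dominated by the quadratic form on $\mathcal T$ associated with $N(\bar\Lambda+\tau I)$, where $\tau=(2\gamma+40p)N^{-1/3}$. An $\alpha$-efficient learner must therefore satisfy
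$$F(\bar\Lambda+\tau I)\le\alpha F^\star.$$

Choose a polynomial $N$ large enough that the learner's guarantee applies and $2\tau d\le\epsilon$. Simulate polynomially many independent runs under the prior. The learner reads only polynomially many bits, so the simulation error can be made exponentially small. By Hoeffding's inequality, the pooled stimuli have second moment $\widehat\Lambda\succeq\bar\Lambda-\tau I$ with high probability. Mixing in single-neuron stimuli gives the design
$$\frac{\widehat\Lambda+2\tau I}{1+2\tau d},$$
whose objective is at most $(1+\epsilon)\alpha F^\star$.

**From designs to learners.** Amplify the approximation algorithm until its failure probability is at most $e^{-N}$. Use the design $I/d$ instead whenever it is better. The chosen design then always has polynomially bounded objective, and hence polynomially bounded condition number.

Suppose it has $k$ stimuli, with weights $\lambda_u$. Apply each one $\lfloor N\lambda_u\rfloor$ times, so that the Gram matrix satisfies $\Sigma\succeq N\Lambda-k\gamma I$. Estimate by least squares over $\mathcal T$. The total variance is $F(\Sigma)$.

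In the bases extending $U$ and $V$, the component of a rank-$r$ matrix $\Theta$ normal to $\mathcal T$ is $\Theta_{21}\Theta_{11}^{-1}\Theta_{12}$. For $N\ge8$, its norm is at most $2N^{-2/3}$ in the neighborhood considered. The squared bias is therefore at most $4N^{-4/3}$ times the condition number of $\Sigma$. Since $F^\star\ge1$, the risk is at most $(1+\epsilon)\alpha F^\star/N$ once $N$ exceeds a polynomial in the instance size.

**The three thresholds.** The attainable entries in the first and third rows follow from Theorems 1(a) and 3(a). For the second row, run Algorithm 1 for $\mathcal V$ and for $\mathbb R^d$, and mix the outputs equally. This is an $8\sqrt\gamma$-approximation for $F$.

The lower bound in the third row follows from Theorem 3(b). For the first two rows, fix a small $\delta>0$ and take $d_1=r+\lceil d^3/\delta^2\rceil$. Mix an $f$-optimal design with weight $\delta$ on single neurons. Using (3.3),
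$$F^\star\le\frac{(d_1-r)f^\star}{1-\delta}+\frac{rd^2}{\delta}\le\Big(\frac1{1-\delta}+\delta\Big)(d_1-r)f^\star.$$
Every design has $F\ge(d_1-r)f$. An $\alpha$-approximation for $F$ thus gives a $(1+O(\delta))\alpha$-approximation for $f$, and Theorems 1(b) and 2(b) complete the proof. ∎
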